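# Zeno patches determine quantum devices with hidden mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeno-based Hamiltonian learning cuts a device into small patches, characterizes each one, and combines the results. It assumes that the qubits form a closed system. We remove this assumption for devices in which every interaction may pass through a hidden quantum mediator that cannot be prepared, driven or measured. We assume that locality, degree and mediator dimension are bounded, that the mediators interact only with the qubits, and that they start each run in the same product state. No weak coupling, Gaussianity or genericity is needed. We prove that the Zeno patches, observed for unit time, determine the outcome of every experiment on all $N$ qubits up to time $T$, with error amplification polynomial in $N$ and $T$. This gives a non-adaptive protocol, using only single-qubit operations, whose experimental and computational costs are polynomial in $N$, $T$ and the inverse error. Its output is a local Hamiltonian with a possibly non-positive initial environment operator. On chains, a physical model can also be found in polynomial time. The degree of the polynomial depends on the mediator dimension, and we show that any protocol confined to patches of bounded size has a cost exponential in that dimension.

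## I. Introduction

A calibration is useful when it predicts experiments that were not part of it. For closed local Hamiltonians and for local Lindbladians, efficient learning algorithms provide this guarantee [2–5]. Franceschetto, Pagliaro, Pereira, Zambrano and Acín [1] proposed a particularly practical scheme. They freeze selected qubits with $Z$ kicks, perform process tomography on the resulting patches, and subtract the boundary contributions to obtain the global Hamiltonian. They name open-system dynamics as a direction for extension.

In many devices the qubits are neither closed nor Markovian. They interact through couplers [6] and resonators, and with nearby defects. These systems keep a memory, and one of them may be shared by several qubits. Freezing does not isolate a single such mediator, since an unfrozen qubit interacts with all the mediators adjacent to it. It is then unclear whether patch experiments, however accurate, control the behavior of the uncut device at long times.

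Earlier work on hidden systems covers other regimes. Process tensor tomography [7] is general, but its cost is exponential in the system size and the Markov order. Indirect system identification [8, 9] concerns identifiability and reconstruction for a fixed system. Probe tomography [10] learns generic translation-invariant lattices from thermal states, while the single-readout protocol of Ref. [11] controls every qubit. The closest many-body result is that of Montañà-López, Elben, Choi and Trivedi [12]. For stationary Gaussian environments, they learn the first $M$ derivatives of the memory kernels from $\tilde O(e^{O(M^2\log M)}\epsilon^{-2}\log N)$ samples, and they also treat pseudomode kernels. To our knowledge, no published result gives a polynomial worst-case guarantee for the long-time dynamics of a lattice with shared, strongly coupled, non-Gaussian hidden systems.

Here we prove such a guarantee for independent mediators of bounded dimension. The error is measured over all experiments up to time $T$, including those with entangled inputs, ancillas and feedback. We do not try to identify the individual mediators, which is impossible in general. For example, a defect coupled to one qubit can be attributed to any mediator next to it.

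The proof starts from the fact that independent environments multiply their influence functionals [13]. The subtraction of boundary terms in Ref. [1] therefore becomes a division, as in cluster expansions for spin baths [14]. The denominators can vanish, and about $N$ of them must be removed at once. Our main tool is an approximate division operator whose error can be made small at polynomial cost. We then show that the errors of these operators stay local, so that they add across the device. The approach is related in spirit to the division of distributions by polynomials [16].

Section II defines the problem and Section III gives the protocol. Section IV states the guarantees and the lower bound, and Section V discusses their limits. The proofs are in the appendices.

## II. Preliminaries

A *device* has $N$ qubits and a known collection of terms $e$. Each term has a nonempty support $S_e$ of at most $k$ qubits, and each qubit lies in at most $\Delta$ supports. Each term has its own *mediator*, of dimension at most $D$. The Hamiltonian is

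$$H=\sum_e H_e,\qquad \|H_e\|\le 1,\tag{1}$$

where $H_e$ acts on $S_e$ and on mediator $e$. Every run starts with the mediators in a state $\bigotimes_e\sigma_e$, uncorrelated with the qubits. The $H_e$ and $\sigma_e$ are unknown and otherwise arbitrary. The case $D=1$ is the setting of Ref. [1]. A bounded cluster of interacting hidden spins counts as one mediator.

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $k,\Delta,D$. The value of $C$ may change between occurrences, and $T\ge1$.

An *experiment* prepares any state of the qubits and a reference system. It applies arbitrary unitaries to them at finitely many times, and finally measures an observable of norm at most one. Intermediate measurements and feedback are included by dilation. For two devices, $d_T$ is the largest difference of expectation values over experiments of duration at most $T$. This is the continuous-time version of the strategy distance [15].

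A *linear model* is a Hamiltonian on the qubits and some hidden registers, with an initial hidden operator $\xi$ that need not be a state. Its predictions are given by the usual trace formula, so $d_T$ is defined for linear models as well.

### A. Zeno patches

To *freeze* a set of qubits, prepare them in $|0\rangle$. Then conjugate each time step of length $\theta$ by independent random operators $I$ or $Z$ on these qubits, as in Ref. [3]. By Taylor expansion, the averaged step is within $4\|H\|^2\theta^2$ in diamond norm of the evolution under the averaged Hamiltonian. That Hamiltonian commutes with each frozen $Z$. Over unit time, the other systems therefore evolve under $\langle0|H|0\rangle$ up to an error $O(N^2\theta)$.

Two qubits are neighbors if they share a support. Let $\mathcal N_j$ consist of $j$ and its neighbors, so $|\mathcal N_j|\le k\Delta$. The *Zeno patch* of $j$ is what remains when all other qubits are ideally frozen: the qubits $\mathcal N_j$ and the mediators that touch them. These mediators have total dimension at most $n_0=D^{k\Delta^2}$, which we pad to exactly $n_0$.

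### B. Influence functionals

Use the basis $\tau^0=I$, $\tau^1=X$, $\tau^2=Y$, $\tau^3=|1\rangle\langle1|$. A *field* $x$ assigns a vector $x_j\in\mathbb R^3$ to each qubit. Expand $H_e$ in this basis and replace $\tau_j^a$ by $x_j^a$ for $a=1,2,3$. This gives a Hermitian operator $H_e(x)$ on the mediator, affine in each $x_j$, with coefficient matrices of norm $O(1)$. Freezing qubit $j$ amounts to setting $x_j=0$.

In general, an *environment* is such a family $H(x)$ on a finite-dimensional space, together with an operator $\xi$. A *word* is a sequence $g=(s_m,x_m)\cdots(s_1,x_1)$ of real durations and fields. We write

$$\pi(g)=e^{-is_mH(x_m)}\cdots e^{-is_1H(x_1)},\qquad F(g)=\operatorname{Tr}[\xi\,\pi(g)].\tag{2}$$

The *length* of $g$ is $\sum|s_r|$. All words at which we evaluate a functional $F$ are *balanced*, meaning $\sum s_r=0$. A balanced word whose fields vanish on the qubits involved in an environment has $\pi(g)=I$ there.

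Let $g^R$ be the word with its fields set to zero outside $R$. If $F_e$ is the functional of $(H_e,\sigma_e)$, the device has the functional

$$A(g)=\prod_eF_e(g).$$

The patch of $j$ has the functional $A(g^{\mathcal N_j})$.

### C. Moments

A *test field* assigns to each qubit of an environment the field of one of the states $|0\rangle,|1\rangle,|+\rangle,|{+i}\rangle$. These four vectors are affinely independent. Hence every $H(x)$ is an affine combination of its values at test fields.

For a sequence $\alpha=(x_1,\dots,x_r)$ of test fields, define the *moment* of order $r$ by

$$m_\alpha=\operatorname{Tr}[\mathcal D_{x_r}\cdots\mathcal D_{x_1}(\xi)],\qquad \mathcal D_x(Y)=H(x)Y-YH(0).\tag{3}$$

The *patch moments* of a device are the moments of its Zeno patches of order less than $r_0=4n_0^2$. Each patch has $O(1)$ of them.

## III. Protocol overview

**Preprocessing.** Color the qubits with $c_0=O(1)$ colors, so that qubits at distance at most three have different colors. Number the qubits in order of increasing color $c(j)$. No mediator touches two patches of the same color, so each color is a Zeno configuration whose patches can be run in parallel.

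**Processing.** A run consists of fewer than $r_0$ rounds. In each round the patch qubits are prepared in Pauli eigenstates, evolve for a short time $t$, and are measured in Pauli bases. The mediators carry information from one round to the next. The outcome frequencies give estimates of the patch moments.

**Postprocessing.** We fit an environment to each patch independently. Let $R_j$ be the set of neighbors of $j$ with smaller index, and put

$$P_j(g)=A(g^{R_j\cup\{j\}}),\qquad Q_j(g)=A(g^{R_j}).$$

Both are restrictions of the functional of patch $j$, so the fit supplies estimates $\hat P_j$ and $\hat Q_j$. Appendix C verifies the identity

$$\prod_jP_j=A\prod_jQ_j.\tag{4}$$

Dividing directly by $\hat Q_j$ is unstable. Even a static random field gives denominators such as $\cos s$. We use instead operators of the form

$$(\Lambda_jK)(g)=\sum_{l=1}^{L}f_{j,l}(g)\,K(g\,p_{j,l}),\qquad L=O(1).\tag{5}$$

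The short words $p_{j,l}$ move the argument away from the zeros of $\hat Q_j$. The weights $f_{j,l}$ perform the division there and extrapolate back. The estimate of the device is

$$\hat A=\Lambda_1\cdots\Lambda_N\Big[\prod_j\hat P_j\Big].\tag{6}$$

> **Algorithm 1.** Input: the supports, $D$, $T$, an error $\epsilon$ and a failure probability $\delta$.
>
> 1. Set $\mu=(\epsilon/2NT)^C$ and color the qubits.
> 2. For each color, freeze the qubits outside its patches. Estimate all patch moments to accuracy $\mu$.
> 3. For each patch, find by grid search an environment of dimension $n_0$, with bounded coefficients and an initial state, whose moments are within $2\mu$ of the estimates.
> 4. Construct the operators $\Lambda_j$ and output the linear model with functional (6).

A candidate device is *consistent* with the data if all its patch moments are within $2\mu$ of the estimates.

## IV. Performance guarantees

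Our first theorem is independent of any protocol.

**Theorem 1 (patches determine the device).** *Consider two devices with the same supports. Suppose that, for each $j$, their Zeno patches are within distance $\zeta$ for experiments of duration at most one. Then for every $T\ge1$,*

$$d_T\le C\,(NT)^C\,\zeta^{1/C}.$$

*The constant $C$ depends only on $k$, $\Delta$ and $D$.*

The two devices may have very different mediators, and neither has to be close to a device that reproduces the other exactly. The theorem follows from a constructive statement, which also gives the learning guarantee.

**Main result.** *Fix $k,\Delta,D$, and let $T\ge1$ and $\epsilon,\delta\in(0,1)$. Algorithm 1 uses at most $(2NT/\epsilon)^C\log(2/\delta)$ non-adaptive runs, each of duration at most one. Its only operations are single-qubit preparations and measurements, including during a run, and $Z$ kicks at intervals of at least $(\epsilon/2NT)^C$. With probability at least $1-\delta$, the following hold.*

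1. *The output is a linear model within distance $\epsilon$ of the device in $d_T$. It consists of a bounded-degree local Hamiltonian with hidden registers of polynomial dimension, and an initial hidden operator given as a local tensor network. It is computed in time $(2NT/\epsilon)^C\log(2/\delta)$.*
2. *The true device is consistent, and every consistent device is within $2\epsilon$ of it in $d_T$. Consistency can be checked in polynomial time.*
3. *If the qubits form a chain and the supports are intervals, a consistent device can be found in polynomial time.*

Item 2 is a certification statement. A proposed model of the qubits and their couplers that passes the patch tests is valid for every experiment up to time $T$. For local predictions, the number of runs is only logarithmic in $N$.

**Corollary 1.** *Suppose that the qubits lie in $\mathbb Z^d$ and the supports have bounded diameter. Consider experiments of duration at most $T$ with single-qubit control unitaries and an observable on a bounded number of qubits. With $\mu=(\epsilon/2T)^C$ and $(2T/\epsilon)^C\log(2N/\delta)$ runs, every consistent device predicts all these experiments to within $\epsilon$, with probability at least $1-\delta$. Here $C$ also depends on $d$ and on these two bounds.*

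The restriction to bounded $D$ cannot be removed from any scheme based on bounded patches.

**Theorem 2 (exponential cost in the mediator dimension).** *Let $D\ge2$, $\ell\ge1$ and $N\ge\ell+2$. There are two devices on a chain, with $k=\Delta=2$, such that $d_T=2$ at $T=\pi(D-1)$ and the following holds. Suppose that every run ideally freezes a set of qubits, fixed for that run, leaving at most $\ell$ consecutive qubits unfrozen. Then distinguishing the devices with probability $2/3$ requires at least*

$$\tfrac13\,(2D)^{-\ell}\,e^{(D-1)/(2\ell)}$$

*runs. This holds for adaptive protocols with runs of any duration and arbitrary control of the unfrozen qubits.*

## V. Discussion and conclusion

We have shown that characterizing Zeno patches remains a complete method when the interactions pass through independent hidden systems of bounded size. The total hidden dimension is exponential in $N$, and the memory need never decay. Nevertheless, short experiments on a constant number of Zeno configurations determine the full multi-time behavior at polynomial cost.

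Some independence between mediators is necessary. Give each qubit a static field controlled by a hidden bit. A uniformly random string of bits and a uniformly random string of even parity are indistinguishable whenever at least one qubit is frozen, but a global experiment separates them.

The result is a statement about complexity, and it has several limitations. The exponent $C$ comes from the Łojasiewicz inequality and a hierarchy of scales. We have not evaluated it, and it is certainly large. Preparations, measurements and kicks are assumed ideal and instantaneous. We do not claim that predictions of the learned model can be evaluated efficiently. On general graphs, item 2 yields a physical model by exhaustive search, and we leave open whether one can be found in polynomial time. It also remains open whether experiments on the uncut device can avoid the exponential dependence on $D$ in Theorem 2.

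## Appendix A: A norm for influence functionals

Fix an experiment of duration at most $T$ and a linear model with Hamiltonian $H$. For $b\in\{1,2,3\}^N$, let $H^{(b)}$ be obtained from $H(x)$ by substituting the commuting operators $x_j^a=3\delta_{a,b_j}\tau_j^a$. Since $H(x)$ is affine in each $x_j$, the average of $H^{(b)}$ over $b$ is $H$.

By the Lie product formula, each free evolution is a limit of products of factors

$$e^{-isH^{(b)}}=\sum_x\Pi_x\otimes e^{-isH(x)}.$$

Here the $\Pi_x$ are orthogonal projectors on the qubits that sum to the identity, and $|x_j|\le3$.

Fix such a discretization with $m$ factors. For a path $\gamma=(x_1,\dots,x_m)$, put $Y(\gamma)=W_m\Pi_{x_m}\cdots W_1\Pi_{x_1}$, where the $W_r$ are the control unitaries or identities. With purified input $\phi$ and observable $O$, the prediction is

$$\sum_{\gamma,\gamma'}\langle\phi|Y(\gamma')^\dagger OY(\gamma)|\phi\rangle\;F(\gamma'^{-1}\gamma).\tag{A1}$$

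The inverse of a word reverses its order and negates its durations. The words $\gamma'^{-1}\gamma$ form a set $\Gamma$ of balanced words of length at most $2T$. They are indexed by their fields $y_1,\dots,y_{2m}$.

For a function $K$ on $\Gamma$, define

$$\|K\|=\inf\ \|v\|\,\|w\|\prod_{r}\max_y\|M_r(y)\|,$$

where the infimum is over all matrix factorizations $K=v^\dagger M_{2m}(y_{2m})\cdots M_1(y_1)w$. This is the Haagerup tensor norm, which is also used to describe quantum query algorithms [17].

**Lemma 1.** *The norm is submultiplicative under pointwise products, and $\|\operatorname{Tr}[\xi\pi(\cdot)]\|\le\|\xi\|_1$. If the functionals of two linear models differ by at most $\epsilon$ in this norm for every discretization, then $d_T\le\epsilon$.*

*Proof.* Direct sums of factorizations give the triangle inequality, and tensor products give submultiplicativity. The singular value decomposition of $\xi$ gives the bound on $\operatorname{Tr}[\xi\pi(\cdot)]$.

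Now insert a factorization of the difference of the functionals into (A1). The result is a matrix element between $\phi\otimes v$ and $\phi\otimes w$ of a product of contractions and operators $\sum_y\Pi_y\otimes M_r(y)$. The latter have norm at most $\max_y\|M_r(y)\|$. Finally, let the discretization become fine. ∎

Call a word *admissible* if it is balanced, has length at most $3T$, and has $|x_j|\le3$ throughout. A *suffix* is an admissible word of length at most one. Put

$$\|K\|_*=\sup_p\|K(\,\cdot\,p)\|,$$

with the supremum over suffixes. All bounds below are uniform in the discretization.

**Lemma 2.** *Fix $n=O(1)$. Consider an environment involving at most $k\Delta$ qubits, with dimension at most $n$, coefficient norms $O(1)$ and $\|\xi\|_1\le2$. If its moments of order less than $n^2$ have modulus at most $\mu$, then*

$$\|F\|_*\le CT\mu^{1/C},\qquad |F(g)|\le CT\mu^{1/C}\quad\text{for every admissible }g.$$

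*Proof.* We have $e^{-is\mathcal D_x}(Y)=e^{-isH(x)}Ye^{isH(0)}$. Hence every balanced word satisfies

$$F(g)=\operatorname{Tr}\big[e^{-is_m\mathcal D_{x_m}}\cdots e^{-is_1\mathcal D_{x_1}}(\xi)\big].\tag{A2}$$

Suppose first that $\mu=0$. We use the standard argument for linear automata [19]. The span of the operators $\mathcal D_{x_r}\cdots\mathcal D_{x_1}(\xi)$, over test fields and orders up to $r$, stops growing by order $n^2-1$. It is then invariant under $\mathcal D_x$ for all test fields, and so for all fields, by affine combination. The trace vanishes on this span, so $F=0$ by (A2).

For general $\mu$ we use the Łojasiewicz inequality [18, Cor. 2.6.7]. It states that if $u,u'$ are continuous semialgebraic functions on a compact semialgebraic set, and $u'$ vanishes wherever $u$ does, then $|u'|^C\le C|u|$ for some $C$. The set here consists of all allowed Hermitian coefficient matrices and operators $\xi$. Take $u$ to be the largest modulus of a moment of order less than $n^2$, and $u'$ the distance to the nonempty zero set of $u$.

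We obtain an environment with $F=0$ whose parameters are within $C\mu^{1/C}$ of the given ones. Replace $\xi$ and then each factor of $\pi$, one at a time. Replacing $\xi$ costs $O(\mu^{1/C})$, and replacing a factor of duration $s$ costs $O(|s|\mu^{1/C})$. These bounds hold both pointwise and in norm, and summing them proves the lemma. ∎

We also need the balanced *test words*

$$p_\alpha(s)=(-rs,0)(s,x_r)\cdots(s,x_1),\qquad \alpha=(x_1,\dots,x_r).$$

Since $(i/s)(e^{-is\mathcal D}-\mathrm{id})=\mathcal D+O(s)$, Eq. (A2) gives, for $r=O(1)$ and $0<s\le1$,

$$m_\alpha=(i/s)^r\sum_{\beta\subseteq\alpha}(-1)^{r-|\beta|}F(p_\beta(s))+O(s).\tag{A3}$$

The sum runs over the $2^r$ subsequences of $\alpha$.

## Appendix B: Approximate division

A function of words is *supported on* $R$ if it is a function of $\pi(g)$ for an environment that involves only the qubits in $R$. Its value does not change when we insert a balanced word whose fields vanish on $R$.

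**Lemma 3.** *Let $\hat Q$ be the functional of a known environment on a set $R$ of at most $k\Delta$ qubits, with dimension $n_0$, coefficient norms $O(1)$ and an initial state. Let $\rho\le(2T)^{-C}$. In time $\rho^{-C}$ one can construct the following objects, with $L=O(1)$:*

- *balanced words $p_1,\dots,p_L$ of length $O(\rho)$, made of test fields on $R$;*
- *functions $f_l(g)=\langle z|\varpi(g)|u_l\rangle$, where $\varpi$ is an environment on $R$ of dimension at most $\rho^{-C}$, and $\|z\|\,\|u_l\|\le\rho^{-C}$.*

*They have this property. Let $\pi$ be any environment, of any dimension, whose Hamiltonians at test fields on $R$ have norm $O(1)$. Then for all admissible $g$,*

$$\sum_lf_l(g)\,\hat Q(gp_l)\,\pi(p_l)=I+\sum_bh_b(g)Y_b,\qquad\sum_b\|h_b\|_*\|Y_b\|\le C\rho.\tag{B1}$$

*The sum over $b$ is finite, the $h_b$ are supported on $R$, and the operators $Y_b$ do not depend on $g$.*

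*Proof.* Purify the state, so that $\hat Q(g)=\langle\psi|\hat\pi(g)|\psi\rangle$ in dimension $n=n_0^2$. Put $v(g)=\hat\pi(g)^\dagger\psi$, a point of the unit sphere $\mathbb S\subset\mathbb C^n$. For $v\in\mathbb S$ and $|\alpha|<n^2$, define

$$q_\alpha(v,s)=\langle v|\hat\pi(p_\alpha(s))|\psi\rangle.$$

Then $q_\alpha(v(g),s)=\hat Q(g\,p_\alpha(s))$.

*Step 1: some short word avoids the zeros.* Let $\kappa=\rho^{n^2+1}$. We claim that every admissible $g$ satisfies

$$\max_\alpha|q_\alpha(v(g),\rho)|\ge\kappa.\tag{B2}$$

Otherwise, consider the environment $\hat\pi$ with $\xi=|\psi\rangle\langle v(g)|$. By (A3), its moments of order less than $n^2$ are $O(\rho)$. Its functional equals $1$ at the admissible word $g^{-1}$. Lemma 2 then gives $1\le CT\rho^{1/C}$, which is false for $\rho$ as small as assumed.

*Step 2: smooth functions of $v(g)$ have bounded norm.* The group $U(n)$ acts unitarily on $L^2(\mathbb S)$ by $(\varpi(u)f)(v)=f(u^\dagger v)$. It preserves the space of spherical harmonics of each degree $a$.

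We use standard facts about these spaces [21]. The space of degree $a$ has dimension $O((1+a)^{2n-2})$. For the normalized measure, its reproducing kernel $z_a$ at $\psi$ has squared norm equal to that dimension. Put $\nu=2n+2$. Applying the spherical Laplacian $\nu/2$ times shows that the component $f_a$ of a smooth $f$ obeys $\|f_a\|_2\le C(1+a)^{-\nu}\|f\|_{C^\nu}$. Since

$$f(v(g))=\sum_a\langle z_a|\varpi(\hat\pi(g))|f_a\rangle,$$

Lemma 1 gives

$$\|f(v(\cdot))\|_*\le C\|f\|_{C^\nu}.\tag{B3}$$

Truncating the sum at degree $J$ changes it by at most $C\|f\|_{C^\nu}/J$ in this norm. On harmonics of degree at most $J$, we have $\varpi(e^{-isB})=e^{-is\varpi'(B)}$, with $\varpi'(B)$ Hermitian and linear in $B$. Thus $\varpi(\hat\pi(g))$, which we abbreviate to $\varpi(g)$, is an environment on $R$ of dimension polynomial in $J$.

*Step 3: a partition of unity.* Fix an efficiently computable smooth function $\vartheta:\mathbb R\to[0,1]$ that vanishes below $1/4$ and equals one above $1$. Order the sequences $\alpha$ and define

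$$\vartheta_\alpha(v)=\vartheta\big(|q_\alpha(v,\rho)|^2/\kappa^2\big),\qquad w_\alpha=\vartheta_\alpha\prod_{\alpha'<\alpha}(1-\vartheta_{\alpha'}).$$

By (B2), $\sum_\alpha w_\alpha(v(g))=1$ for admissible $g$. On the support of $w_\alpha$ we have $|q_\alpha(v,\rho)|\ge\kappa/2$. By (B3),

$$\|w_\alpha(v(\cdot))\|_*\le C\kappa^{-\nu}.\tag{B4}$$

*Step 4: extrapolation.* Let $d=\nu(n^2+1)+1$, and take the nodes $s_r=\rho+r\kappa^2$ for $0\le r<d$. The function $q_\alpha$ is $O(1)$-Lipschitz in $s$. Hence $|q_\alpha(v,s_r)|\ge\kappa/4$ on the support of $w_\alpha$.

Let $\lambda_r$ be the Lagrange weights that extrapolate from these nodes to $s=0$. They satisfy $|\lambda_r|\le\rho^{-C}$. The operator $\pi(p_\alpha(s))$ equals $I$ at $s=0$, and its $d$-th derivative has norm $O(1)$. The Lagrange remainder formula, applied to real parts of matrix elements, gives

$$Y_\alpha:=\sum_r\lambda_r\,\pi(p_\alpha(s_r))-I,\qquad\|Y_\alpha\|\le C\prod_rs_r\le C\rho^d.\tag{B5}$$

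This bound does not depend on the spacing of the nodes.

For $l=(\alpha,r)$, set

$$p_l=p_\alpha(s_r),\qquad f_l^\circ(v)=\frac{\lambda_r\,w_\alpha(v)}{q_\alpha(v,s_r)},$$

with $f_l^\circ=0$ outside the support of $w_\alpha$. These functions are smooth, with $C^\nu$ norm at most $\rho^{-C}$. For admissible $g$,

$$\sum_lf_l^\circ(v(g))\,\hat Q(gp_l)\,\pi(p_l)=I+\sum_\alpha w_\alpha(v(g))\,Y_\alpha.$$

By (B4) and (B5), the last sum has total size at most $C\kappa^{-\nu}\rho^d=C\rho$.

Finally, let $f_l$ be the truncation of $f_l^\circ$ at a degree $J=\rho^{-C}$ large enough that the error is at most $\rho$ in $\|\cdot\|_*$. This adds $L$ terms of size at most $\rho$ to (B1). The harmonic coefficients are needed only to inverse polynomial accuracy. Riemann sums on the fixed-dimensional sphere compute them in time $\rho^{-C}$. ∎

## Appendix C: Gluing the patches

**Proposition 1.** *Let $\epsilon\in(0,1)$ and $\mu=(\epsilon/2NT)^C$, with $C$ sufficiently large. Suppose that for each $j$ we are given an environment on $\mathcal N_j$ with dimension $n_0$, coefficient norms $O(1)$ and an initial state. In time $(2NT/\epsilon)^C$ one can construct a linear model of the form stated in the Main result. It is within $\epsilon$ in $d_T$ of every device whose patch moments differ from those of the given environments by at most $4\mu$.*

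*Proof.* Fix any such device. The construction will not depend on it.

*The product identity.* Call $F_e(g^Y)$, for nonempty $Y\subseteq S_e$, an *atom*. The functionals $P_j$ and $Q_j$ are products of $O(1)$ atoms, with at most one for each term.

If $j\notin S_e$, then $P_j$ and $Q_j$ contain the same atom of $e$, if any. If $j\in S_e$, then $P_j$ contains the atom with $Y=\{i\in S_e:i\le j\}$, while $Q_j$ contains the one with $Y=\{i\in S_e:i<j\}$. The latter is absent when $j$ is the first element of $S_e$. Otherwise it is the atom of $e$ in $P_i$, where $i$ is the predecessor of $j$ in $S_e$.

This matches every atom of $Q_j$ with an atom of some $P_i$ with $i\in\mathcal N_j$, and no atom is used twice. The unmatched atoms are exactly the $F_e(g)$. This proves (4).

*Choice of scales.* For a qubit of color $c$, apply Lemma 3 to $\hat Q_j$ with $\rho=\rho_c$, and define $\Lambda_j$ by (5). Let

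$$B_c=L\rho_c^{-C}\ge1/\rho_c$$

be the resulting bound on $\sum_l\|f_{j,l}\|_*$. Let $M=O(1)$ bound the number of qubits within distance $2c_0$ of a qubit. Choose

$$\rho_1=(\epsilon/2NT)^{C_1},\qquad\rho_{c+1}=\rho_1B_c^{-M},\qquad\eta=\rho_1B_{c_0}^{-M-2}.\tag{C1}$$

We take $C_1$ large enough that Lemma 3 applies and every product $p_{1,l_1}\cdots p_{N,l_N}$ has length at most one. There are $O(1)$ colors, so all these scales are inverse polynomials in $2NT/\epsilon$.

Apply Lemma 2 to the direct sum of the given and true patch environments, with initial operator $\hat\sigma\oplus(-\sigma)$ and with the fields restricted to $R_j\cup\{j\}$ or $R_j$. For $\mu$ as in the statement,

$$\|\hat P_j-P_j\|_*\le\eta,\qquad\|\hat Q_j-Q_j\|_*\le\eta.\tag{C2}$$

*Terms.* We evaluate (6) from the inside, applying $\Lambda_N$ first. At stage $j$, the operators $\Lambda_1,\dots,\Lambda_j$ remain to be applied. Functions at this stage are evaluated only on the admissible words $g\,p_{1,l_1}\cdots p_{j,l_j}$ with $g\in\Gamma$. Let $\|h\|_j$ be the maximum, over $l_1,\dots,l_j$, of the norm of $h$ on these words.

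A *term at stage $j$*, with damaged set $U$, is a function

$$K(g)=\prod_{\substack{i\le j\\ \mathcal N_i\cap U=\emptyset}}Q_i(g)\;\sum_ah_a(g)\operatorname{Tr}[\xi_a\pi(g)].\tag{C3}$$

Here each $h_a$ is supported on $U$, and the $\xi_a$ are arbitrary operators. The environment $\pi$ is a tensor product of environments of atoms. These atoms, together with those of the displayed $Q_i$, form a subcollection of the atoms of $\prod_iP_i$. In particular, only $O(1)$ of them involve any given qubit. The *weight* of the term is

$$\sum_a\|h_a\|_j\,\|\xi_a\|_1.$$

At stage $0$, the weight bounds the norm.

To start, expand

$$\prod_j\hat P_j=\sum_{S}\ \prod_{j\in S}(\hat P_j-P_j)\prod_{j\notin S}P_j,$$

over subsets $S$ of the qubits. Take $U=\bigcup_{j\in S}\mathcal N_j$. If $\mathcal N_i\cap U=\emptyset$, then $\mathcal N_i$ avoids $S$, so all atoms matched with $Q_i$ are present. Each summand is therefore a term at stage $N$. By (C2), its weight is at most $\eta^{|S|}$.

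*Applying one operator.* Consider $\Lambda_j$ acting on (C3). The factors $Q_i$ with $\mathcal N_i\cap\mathcal N_j=\emptyset$ are unchanged by appending $p_{j,l}$. Merge the other displayed factors $Q_i$ with $i<j$ into $\pi$, by tensoring their environments and states. This does not change the weight. There are two cases.

**(a) $\mathcal N_j\cap U\ne\emptyset$.** Then $\Lambda_jK$ is a term with damaged set $U\cup\mathcal N_j$. Its coefficient functions are $f_{j,l}(g)h_a(gp_{j,l})$, and its operators are $\pi(p_{j,l})\xi_a$. The weight grows by a factor of at most $B_{c(j)}$. We call this a *forced step*.

**(b) $\mathcal N_j\cap U=\emptyset$.** Then $Q_j$ is one of the displayed factors, and $h_a(gp_{j,l})=h_a(g)$. Apart from the unchanged factors $Q_i$, the result is

$$\sum_ah_a(g)\operatorname{Tr}[\xi_a\pi(g)X_j(g)],\qquad X_j(g)=\sum_lf_{j,l}(g)\,Q_j(gp_{j,l})\,\pi(p_{j,l}).$$

The word $p_{j,l}$ acts nontrivially on only $O(1)$ atoms, so Lemma 3 applies to $\pi(p_{j,l})$. Together with (C2), it gives $X_j=I+\sum_bh'_bY_b$, where the $h'_b$ are supported on $\mathcal N_j$ and

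$$\sum_b\|h'_b\|_{j-1}\|Y_b\|\le C\rho_{c(j)}+B_{c(j)}\eta\le C\rho_{c(j)}.$$

Thus $\Lambda_jK$ is a sum of two terms.

- The identity gives the original term with $Q_j$ deleted. We undo the merging, and both $U$ and the weight are unchanged.
- The remainder gives a term with damaged set $U\cup\mathcal N_j$. Its weight is at most $C\rho_{c(j)}$ times the original weight. We call this an *error step*.

*Summing the weights.* Each final term is determined by $S$ and the set $S'$ of its error steps. The term with $S=S'=\emptyset$ has no forced steps, and it equals $A$ by (4).

Every forced step can be traced back to an element of $S\cup S'$ through a chain of intersecting neighborhoods. If $i<j$ and $\mathcal N_i\cap\mathcal N_j\ne\emptyset$, then $c(i)<c(j)$. So the colors decrease strictly along the chain, except possibly on a first link from $S$. The chain has at most $c_0$ links, each spanning distance at most two.

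Consequently, each element of $S\cup S'$ accounts for at most $M$ forced steps. Those traced to $j\in S'$ have colors below $c(j)$, and there are none if $c(j)=1$. With $B_0=1$, the weight of the final term is at most

$$\prod_{j\in S}\eta B_{c_0}^M\ \prod_{j\in S'}C\rho_{c(j)}B_{c(j)-1}^M\le(C\rho_1)^{|S|+|S'|},$$

by (C1). Summing over $(S,S')\ne(\emptyset,\emptyset)$ gives

$$\|\hat A-A\|\le(1+C\rho_1)^{2N}-1\le\epsilon.\tag{C4}$$

*The linear model.* It remains to exhibit a model whose functional is $\hat A$. For each $j$, take two hidden registers. One carries the environment $\varpi_j$ of Lemma 3, and the other carries the environment $(\hat\pi_j,\hat\sigma_j)$ of $\hat P_j$. Replacing $x_i^a$ by $\tau_i^a$ in their Hamiltonians gives a bounded-degree local Hamiltonian.

Write $p_{<j}=p_{1,l_1}\cdots p_{j-1,l_{j-1}}$ and $p=p_{1,l_1}\cdots p_{N,l_N}$. Set

$$\hat\xi=\sum_{l_1,\dots,l_N}\ \bigotimes_j\Big(\varpi_j(p_{<j})|u_{j,l_j}\rangle\langle z_j|\Big)\otimes\Big(\hat\pi_j(p)\,\hat\sigma_j\Big).$$

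Expanding (6) shows that this model has functional $\hat A$. The $j$-th factor depends only on the indices $l_i$ with $i$ within distance two of $j$. Hence $\hat\xi$ is a local tensor network of polynomial size.

The trace norm of $\hat\xi$ is at most the exponential of a polynomial. Once the vectors $u_{j,l}$ are fixed, it therefore suffices to compute the remaining entries to polynomially many bits. We absorb this rounding error by starting from $\epsilon/2$. Lemma 1 and (C4) complete the proof. ∎

## Appendix D: Proofs of Theorem 1, the Main result and Corollary 1

**Measuring the moments.** Let $H_{[j]}$ be the Hamiltonian of a Zeno patch, and $\sigma$ the state of its mediators. Let $|x\rangle$ be the product state with test field $x$. On mediator operators, define

$$\mathcal M_x(Y)=\langle x|\,e^{-itH_{[j]}}\big(|x\rangle\langle0|\otimes Y\big)e^{itH_{[j]}}\,|0\rangle=Y-it\,\mathcal D_x(Y)+O(t^2\|Y\|).$$

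As in (A3), for $r=|\alpha|<r_0$,

$$m_\alpha=(i/t)^r\sum_{\beta\subseteq\alpha}(-1)^{r-|\beta|}\operatorname{Tr}[\mathcal M_\beta(\sigma)]+O(t),\tag{D1}$$

where $\mathcal M_\beta$ is the ordered composition of the maps $\mathcal M_x$.

Expand $|x\rangle\langle0|$ and $|0\rangle\langle x|$ in products of Pauli eigenprojectors. Each trace in (D1) becomes a linear combination of $O(1)$ outcome probabilities of the runs in Section III, with coefficients $O(1)$. An error $\zeta$ in these probabilities therefore gives an error $O(t+\zeta t^{-r_0})$ in the moments.

**Proof of Theorem 1.** We may assume $\zeta\le1$. If $\zeta>0$, take $t=\zeta^{1/(r_0+1)}/r_0$, so that all runs have duration at most one. The patch moments of the two devices then differ by $O(\zeta^{1/(r_0+1)})$. If $\zeta=0$, they coincide, by letting $t\to0$.

Apply Proposition 1 with the patches of the first device as the given environments. Both devices are within $\epsilon$ of the same linear model whenever $(\epsilon/2NT)^C$ exceeds this moment difference. Solving for $\epsilon$ gives the bound. If the resulting $\epsilon$ is at least one, the bound follows from $d_T\le2$. ∎

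**Proof of the Main result.** Take $t$ to be a small constant multiple of $\mu$, and $\zeta=t^{r_0+1}$. A kick interval of order $\zeta/N^2$ makes the freezing error at most $\zeta/2$. There are $O(1)$ settings for each color. By Hoeffding's inequality and a union bound, $O(\zeta^{-2}\log(2N/\delta))$ repetitions of each setting estimate all patch moments to within $\mu$, with probability at least $1-\delta$. Assume that this event occurs.

The parameters of one patch range over a bounded set of constant dimension, and the moments are Lipschitz in them. A grid with $\mu^{-C}$ points therefore contains a fit within $2\mu$ of the estimates.

The true device is consistent. Every consistent device has patch moments within $4\mu$ of the fits, so by Proposition 1 it is within $\epsilon$ of the output. This proves item 1, and item 2 follows from the triangle inequality. Checking consistency requires computing $O(N)$ moments of constant-size matrices.

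For item 3, put each pair $(H_e,\sigma_e)$ on a grid with $\mu^{-C}$ points. Rounding the true device to this grid gives a consistent device. On a chain, each consistency constraint involves only the terms in a window of bounded length. Dynamic programming over these windows finds a consistent assignment in time $N\mu^{-C}$. ∎

**Proof of Corollary 1.** Let $\mathcal B$ be the set of qubits within distance $C(T+\log(2/\epsilon))$ of the observable, so that $|\mathcal B|\le(2T/\epsilon)^C$. In the interaction picture of the single-qubit controls, the Hamiltonian remains bounded and of finite range. The Lieb–Robinson bound [20] then implies that changing only terms not contained in $\mathcal B$ changes the expectation value by at most $\epsilon/4$.

We may thus replace both the true and the candidate device by the devices obtained by freezing the complement of $\mathcal B$. The patch moments of these smaller devices are among the original ones, so they differ by at most $4\mu$. Apply Proposition 1 with $|\mathcal B|$ in place of $N$ and with error $\epsilon/4$. The number of runs follows as in the previous proof. ∎

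## Appendix E: Proof of Theorem 2

Label the qubits $0,\dots,N-1$ and put $m=D-1$. The mediator on the edge $\{j-1,j\}$ holds a static integer $b_j\in\{0,\dots,m\}$. With $n_j=|1\rangle\langle1|_j$, let

$$H=\frac1m\Big[b_1n_1+\sum_{j=2}^{N-1}b_j(n_j-n_{j-1})\Big].$$

The $b_j$ are independent. For $j\ge2$ they are binomial with parameters $(m,1/2)$. The variable $b_1$ has this law conditioned on being even in the first device, and on being odd in the second.

The fields on qubits $1,\dots,N-1$ sum to $b_1/m$. A GHZ state on these qubits therefore acquires the relative phase $(-1)^{b_1}$ at time $\pi m$. This gives $d_T=2$.

Now consider one run with frozen qubits. If qubit $1$ is frozen, the run does not depend on $b_1$. Otherwise, let $\ell'+1$ be the first frozen qubit to its right, so that $\ell'\le\ell$. The run depends on the mediators only through

$$y=(b_1-b_2,\ \dots,\ b_1-b_{\ell'+1})$$

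and through $b_{\ell'+2},b_{\ell'+3},\dots$. The latter variables are independent of $y$ and have the same law in both devices.

The two characteristic functions of $b_1$ are

$$\Big(\frac{1+e^{is}}2\Big)^m\pm\Big(\frac{1-e^{is}}2\Big)^m.$$

Hence the two characteristic functions of $y$, evaluated at $2u$, differ in modulus by

$$2\,\Big|\sin\Big(\sum_ru_r\Big)\prod_r\cos u_r\Big|^m.$$

Put $a=\sum_r\sin^2u_r$. Then

$$\sin^2\Big(\sum_ru_r\Big)\prod_r\cos^2u_r\le\min(1,\ell a)\,e^{-a}\le e^{-1/\ell}.$$

By Fourier inversion, each point probability of $y$ differs between the devices by at most $2e^{-m/(2\ell)}$. There are at most $(2D)^\ell$ possible values of $y$. The total variation distance is therefore at most $(2D)^\ell e^{-m/(2\ell)}$.

The mediators are drawn afresh in every run. Replacing one run at a time shows that the distinguishing advantage of an adaptive protocol is at most this quantity times the number of runs. Success probability $2/3$ requires total variation distance at least $1/3$, which proves the theorem. ∎
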